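# Fractional Splines and Fractal Processes: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Blu and Unser showed that fractional smoothing splines are the optimal estimators of a fractional Brownian motion (fBm) sampled at all integers in independent, stationary Gaussian noise with square-summable autocorrelation. They obtained the posterior law for Hurst exponents $0<H<1$, and the best polynomial-reproducing linear estimator for every noninteger $H>0$. We derive both results from one observation: the covariance between the spline's error and the $k$th measurement is a polynomial in $k$ of degree less than $H$. Each theorem then takes a few lines. We also show that the series in these theorems can diverge under the stated hypothesis. We therefore sum them with a smooth window, which always gives a limit and agrees with the ordinary sum whenever that exists. The same observation yields the posterior law for noninteger $H>1$.**

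***Index Terms*—Fractional Brownian motion, kriging, orthogonality principle, smoothing splines, Wiener filtering.**

## I. Introduction

In [1] (see also [2]), Blu and Unser connected fractional Brownian motion [3] with fractional splines [4] through an estimation problem: recover an fBm $x(t)$ from the noisy samples $y[k]=x(k)+n[k]$, $k\in\mathbb Z$. Their main result has two parts. For $H<1$, the posterior law of $x(t)$ is Gaussian, and its mean is a smoothing spline $\tilde x(t)$ of degree $2H$ minus a multiple of $\tilde x(0)$ [1, Theorem 2]. For every noninteger $H$, the spline $\tilde x$ itself is the best linear estimator that reproduces polynomials of degree less than $H$ [1, Theorem 3]. Both error variances are explicit.

The original proof of the first part conditions on finitely many samples by inverting a characteristic function, and then passes to an infinite system of normal equations. A candidate solution is checked by expanding the fBm covariance in two spline bases, and further spline identities give the variance. The second part has a separate proof by minimization in the frequency domain. In related work, Tirosh *et al.* treated the filtering of fractional Brownian fields in white noise [5]. Unser recently gave a general operator theory of splines as minimum mean-square error (MMSE) estimators [6], [7]. It includes higher order fBm, but concerns finitely many measurements.

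Our aim is to prove both parts by one short argument. We start from the error $e(t)=x(t)-\tilde x(t)$ and compute its covariance with $y[k]$. For $H<1$, this covariance does not depend on $k$. The error at the origin, $e(0)=-\tilde x(0)$, is known to the observer, because $x(0)=0$. Subtracting the right multiple of $e(0)$ from $e(t)$ thus leaves a variable independent of all the data, and the posterior law follows. No matrix inversion, change of spline basis, or decay estimate for splines is needed.

The ingredients have precedents. Lemma 1 is a Wiener–Hopf equation, classical for stationary processes sampled on a lattice [8, Sec. 3.8], [9], and it rearranges the formula for the minimizer in [1, Appendix III]. Proposition 2 is an infinite-grid form of Matheron's intrinsic kriging equations [10]. Finite-rank corrections between two kinds of kriging are familiar in geostatistics [11], and spectral projection methods are standard for stationary increments [12]. Our contribution is the reduction of the theorems to this one covariance by means of $e(0)$, together with a proof of convergence under the stated noise hypothesis.

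Section II establishes the property of the spline that we need. Section III turns it into a statement about the error. Section IV states the two theorems of [1] and the extension to $H>1$, whose proofs are in the appendices.

## II. Smoothing Splines in the Frequency Domain

Throughout, $H>0$ is not an integer, $p=\lfloor H\rfloor$, and $\varepsilon_H>0$. We set

$$S(\omega)=\frac{\varepsilon_H^2}{|\omega|^{2H+1}},\qquad R(\omega)=\sum_{m\in\mathbb Z}S(\omega+2\pi m),\qquad C_H=\frac{\varepsilon_H^2}{\Gamma(2H+1)\sin\pi H}.$$

The noise autocorrelation is $c_{nn}\in\ell_2$. Its spectrum $N(\omega)=\sum_k c_{nn}[k]e^{-j\omega k}$ is nonnegative, even, and square integrable over a period. Integrals without limits are over $\mathbb R$, and $C$ denotes a constant that may change from line to line.

The symmetric B-spline $\beta$ of degree $2H$ has Fourier transform $\hat\beta(\omega)=|2\sin(\omega/2)/\omega|^{2H+1}$. The smoothing spline kernel, written $\varphi_\Lambda$ in [1], is $\varphi(t)=\sum_k h[k]\beta(t-k)$, where $h$ has the bounded frequency response

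$$\Big(|2\sin(\omega/2)|^{2H+1}\Lambda(\omega)+\sum_m\hat\beta(\omega+2\pi m)\Big)^{-1},\qquad \Lambda=N/\varepsilon_H^2 .$$

Multiplying by $\hat\beta$ and canceling the sine factor gives $\hat\varphi=S/(R+N)$. This function is integrable and even, so $\varphi$ is continuous, real, and even.

For fixed $t$, define

$$\Phi_t(\omega)=\frac{\sum_m S(\omega+2\pi m)\,e^{j(\omega+2\pi m)t}}{R(\omega)+N(\omega)},\qquad F_t(\omega)=e^{j\omega t}-\Phi_t(\omega). \tag{1}$$

Then $|\Phi_t|\le1$ and $|F_t|\le2$. Since $\Phi_t$ is the periodization of $\hat\varphi(\omega)e^{j\omega t}$, its Fourier series is

$$\Phi_t(\omega)=\sum_k\varphi(t-k)e^{j\omega k}\quad\text{in }L_2(-\pi,\pi). \tag{2}$$

Thus $\Phi_t$ is the frequency response of the estimator, and $F_t$ is that of its error.

*Lemma 1:* The function $SF_t$ is integrable, and for every bounded, measurable, $2\pi$-periodic $g$,

$$\int SF_t\,g\,\mathrm d\omega=\int_{-\pi}^{\pi}N\Phi_t\,g\,\mathrm d\omega. \tag{3}$$

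*Proof:* By (1), almost everywhere,

$$\sum_m(SF_t)(\omega+2\pi m)=(R+N)\Phi_t-R\Phi_t=N\Phi_t. \tag{4}$$

Since $F_t$ is bounded, $SF_t$ is integrable over $|\omega|>\pi$. The term $m=0$ of (4) is therefore a difference of integrable functions on $[-\pi,\pi]$. Now multiply (4) by $g$ and integrate over a period. ∎

## III. Second-Order Description of the Estimation Error

### A. Signal and Noise: Standard Facts

For a smooth function $f(\omega)$, let $f^\flat$ denote $f$ minus its Taylor polynomial of degree $p$ at $\omega=0$. The fBm of exponent $H$ is the zero-mean Gaussian process with covariance

$$\mathcal E\{x(t)x(s)\}=\int (e^{j\omega t})^\flat\,\overline{(e^{j\omega s})^\flat}\,S(\omega)\frac{\mathrm d\omega}{2\pi}. \tag{5}$$

For $H<1$, the classical integral $\int(1-\cos\omega\tau)S\,\mathrm d\omega=\pi C_H|\tau|^{2H}$ turns (5) into the usual expression $\frac{C_H}{2}(|t|^{2H}+|s|^{2H}-|t-s|^{2H})$. For $H>1$, (5) describes the $p$-fold integral from the origin of an fBm of exponent $H-p$. This is the higher order fBm of [13] and [1, Eq. (17)]. In all cases, $x(t)$ has variance proportional to $|t|^{2H}$, and $x^{(r)}(0)=0$ for $0\le r\le p$.

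The data are $Y=\{y[k]=x(k)+n[k]\}_{k\in\mathbb Z}$. The noise is zero-mean, Gaussian, stationary, and independent of $x$, with autocorrelation $c_{nn}\in\ell_2$. These assumptions hold in every statement below. They imply that the assignment

$$x(t)\mapsto\big((e^{j\omega t})^\flat,\,0\big),\qquad n[k]\mapsto\big(0,\,e^{j\omega k}\big)$$

extends to a linear isometry $U$ from the mean-square closed span of these variables into

$$L_2\Big(\mathbb R,\,S\frac{\mathrm d\omega}{2\pi}\Big)\oplus L_2\Big([-\pi,\pi],\,N\frac{\mathrm d\omega}{2\pi}\Big).$$

### B. Meaning of the Infinite Sums

The data grow like $|k|^H$, whereas (2) only makes the weights $\varphi(t-k)$ square summable. In [1], convergence is justified by the decay $\varphi(t)=O(|t|^{-2H-2})$. That decay can fail for $c_{nn}\in\ell_2$, even when $N$ is bounded.

*Example:* Let $q$ be $2\pi$-periodic, with $q=0$ for $|\omega|\le\pi/2$ and

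$$q(\omega)=\frac14+\frac18\sum_{m\ge1}\frac{\cos 2^m\omega}{m^2}\quad\text{for }\pi/2<|\omega|\le\pi .$$

Then $0\le q\le1/2$, so $N=Rq/(1-q)$ is a bounded noise spectrum, and $\Phi_0=1-q$. By (2), $\varphi(2^m)=-1/(32m^2)$. Hence $|k|^H\varphi(k)$ is unbounded. The series $\sum_k|k|^{2H}\varphi(k)$ diverges, and $\sum_k\varphi(k)y[k]$ does not converge even in probability.

Some summation convention is therefore necessary. Fix an even $C^\infty$ function $W\ge0$ supported in $[-1,1]$, with integral one. Its Fourier transform $w$ is an even Schwartz function with $w(0)=1$. We define

$$\sum_k\nolimits^{*}a_k=\lim_{\eta\downarrow0}\sum_k w(\eta k)\,a_k,$$

where the limit is in mean square for random terms.

This convention preserves ordinary sums. Indeed, if $A_M=\sum_{|k|\le M}a_k$ converges, the windowed sum equals $\sum_{M\ge0}[w(\eta M)-w(\eta M+\eta)]A_M$. These weights add up to one, have absolute sum at most $\|w'\|_{L_1}$, and tend to zero individually, so the limit is $\lim A_M$. In particular, whenever the decay invoked in [1] holds, the spline series below converge absolutely (almost surely, if random) and their stars can be dropped.

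*Proposition 1:* For every $t\in\mathbb R$, the following hold.

a) $\sum_k^{*}\varphi(t-k)\,k^r=t^r$ for $0\le r\le p$.

b) The smoothing spline $\tilde x(t)=\sum_k^{*}\varphi(t-k)\,y[k]$ exists, and its error $e(t)=x(t)-\tilde x(t)$ satisfies $Ue(t)=(F_t,-\Phi_t)$.

c) We have

$$\sigma_0^2(t):=\frac{C_H}{2}\sum_k\nolimits^{*}|t-k|^{2H}\varphi(t-k)=\int SF_t\,e^{-j\omega t}\frac{\mathrm d\omega}{2\pi}. \tag{6}$$

The proof is in Appendix I. The formulas also show that the limits do not depend on $W$.

### C. Correlation of the Error With the Data

By Lemma 1 and $p<2H$, we may define

$$b_r(t)=\int(-j\omega)^rSF_t\frac{\mathrm d\omega}{2\pi}\quad(0\le r\le p),\qquad P_t(s)=\sum_{r=0}^{p}b_r(t)\frac{s^r}{r!}.$$

Taking $g=1$ in (3) and applying Parseval's identity to (2) gives the absolutely convergent sum

$$b_0(t)=\sum_l c_{nn}[l]\,\varphi(t-l). \tag{7}$$

*Proposition 2:* For all $t\in\mathbb R$ and $k\in\mathbb Z$,

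$$\mathcal E\{e(t)y[k]\}=-P_t(k),\qquad \mathcal E\{e(t)^2\}=\sigma_0^2(t). \tag{8}$$

*Proof:* By Proposition 1b), the isometry gives

$$\mathcal E\{e(t)y[k]\}=\int SF_t\,e^{-j\omega k}\frac{\mathrm d\omega}{2\pi}-P_t(k)-\int_{-\pi}^{\pi}N\Phi_t\,e^{-j\omega k}\frac{\mathrm d\omega}{2\pi}.$$

The two integrals cancel by (3). Likewise,

$$\mathcal E\{e(t)^2\}=\int SF_t\,\big(e^{-j\omega t}-\overline{\Phi_t}\big)\frac{\mathrm d\omega}{2\pi}+\int_{-\pi}^{\pi}N\Phi_t\overline{\Phi_t}\,\frac{\mathrm d\omega}{2\pi}.$$

The terms containing $\overline{\Phi_t}$ cancel by (3), leaving (6). ∎

## IV. Optimal Estimators of fBm

### A. Posterior Law

The first consequence of (8) is [1, Theorem 2].

*Theorem 1:* Let $0<H<1$. The conditional law of $x(t)$ given $Y$ is Gaussian, with mean and variance

$$\mu(t)=\tilde x(t)-\rho(t)\tilde x(0),\qquad \sigma^2(t)=\sigma_0^2(t)-\rho(t)^2\sigma_0^2(0),$$

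where

$$\rho(t)=\frac{\sum_l c_{nn}[l]\varphi(t-l)}{\sum_l c_{nn}[l]\varphi(l)}.$$

The denominator is positive unless the noise is zero, in which case we set $\rho=0$. The law has a density except at $t=0$ and, for zero noise, at the other integers.

Appendix II contains the proof. Two remarks explain the form of the result.

1) The MMSE estimator is $\mu(t)$, and its mean-square error is $\sigma^2(t)$. Both terms of $\mu$ are smoothing splines of degree $2H$, with inputs $y$ and a multiple of $c_{nn}$.

2) The function $\rho(t)$ is the regression coefficient of $e(t)$ on the observable error $e(0)$. The term $\rho(t)^2\sigma_0^2(0)$ is the variance explained by this regression.

### B. Best Polynomial-Reproducing Estimator

The second consequence is [1, Theorem 3].

*Theorem 2:* Let $H>0$ be noninteger and $t\in\mathbb R$. Consider the linear estimators $\hat x(t)=\sum_k a_k(t)y[k]$ that satisfy

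$$\sum_k a_k(t)\,k^r=t^r,\qquad 0\le r\le p, \tag{9}$$

where the series converge in the ordinary or the starred sense, in mean square for $\hat x(t)$. The spline $\tilde x(t)$ belongs to this class and is, up to almost sure equality, its unique member of least mean-square error. That error is

$$\frac{\varepsilon_H^2}{2\Gamma(2H+1)\sin\pi H}\sum_k\nolimits^{*}|t-k|^{2H}\varphi(t-k).$$

The proof, in Appendix III, also covers the distributional reading of (9) used in [1].

### C. Posterior Law for Higher Orders

The posterior law for $H>1$ was left open in [1]. It follows from the same idea, since the first $p$ derivatives of the error at the origin are now observable as well. Theorems 1 and 2 do not depend on this extension.

*Theorem 3:* Let $H>0$ be noninteger. Then $\tilde x$ is $p$ times differentiable in mean square. Put $\mathbf z=(\tilde x^{(r)}(0))_{r=0}^p$ and $\mathbf b(t)=(b_r(t))_{r=0}^p$. The covariance matrix of $\mathbf z$ is $\mathbf G=[b_s^{(r)}(0)]_{r,s=0}^p$. The conditional law of $x(t)$ given $Y$ is Gaussian, possibly degenerate, with mean and variance

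$$\tilde x(t)-\mathbf b(t)^{\mathsf T}\mathbf G^{+}\mathbf z,\qquad \sigma_0^2(t)-\mathbf b(t)^{\mathsf T}\mathbf G^{+}\mathbf b(t),$$

where $\mathbf G^+$ is the pseudoinverse.

This is proved in Appendix IV.

## V. Conclusion

The optimality of fractional splines for fBm comes down to the periodization identity (4). It cancels everything in the covariance between the error and the data, apart from a polynomial produced by the boundary conditions at the origin. All polynomial-reproducing estimators treat that remainder alike, so none improves on the spline. An unrestricted estimator can use it, through a regression on the error at the origin. The only technical step is the summation of the series, which requires no smoothness of the noise spectrum.

## Appendix I: Proof of Proposition 1

Let $W_\eta(\omega)=\eta^{-1}W(\omega/\eta)$. Windowing in time is smoothing in frequency: by (2),

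$$f_\eta(\omega):=(F_t*W_\eta)(\omega)=w(\eta t)e^{j\omega t}-\sum_k w(\eta k)\varphi(t-k)e^{j\omega k}. \tag{10}$$

This series converges uniformly with all its derivatives. Choose a smooth cutoff $0\le\chi\le1$, equal to one on $[-2,2]$ and supported in $[-3,3]$. Split

$$f_\eta(\omega)=u_\eta(\omega)+\eta^{2H}v_\eta(\omega/\eta), \tag{11}$$

where $u_\eta(\omega)=(1-\chi(\omega/\eta))f_\eta(\omega)$ and

$$v_\eta(\xi)=\chi(\xi)\,\eta^{-2H-1}\int_{|\nu|\le4\eta}F_t(\nu)\,W(\xi-\nu/\eta)\,\mathrm d\nu .$$

On $|\nu|\le4\eta$ we have $\eta^{-2H-1}\le CS(\nu)$. So $v_\eta$ and each of its derivatives are bounded by a constant times $\int_{|\nu|\le4\eta}S|F_t|\,\mathrm d\nu$. By Lemma 1,

$$v_\eta\to0\ \text{ uniformly with all derivatives, with supports in }[-3,3]. \tag{12}$$

Next, $u_\eta\to F_t$ almost everywhere, by Lebesgue's differentiation theorem. If $|\omega|\ge2\eta$ and $|\omega-\nu|\le\eta$, then $S(\omega)\le CS(\nu)$. Hence $S|u_\eta|\le C\,(S|F_t|)*W_\eta$, and these majorants converge in $L_1$. Dominated convergence, in its version with $L_1$-convergent majorants, gives

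$$\int S|u_\eta-F_t|^2\,\mathrm d\omega\le4\int S|u_\eta-F_t|\,\mathrm d\omega\to0. \tag{13}$$

*a)* Since $u_\eta$ vanishes near zero, $f_\eta^{(r)}(0)=\eta^{2H-r}v_\eta^{(r)}(0)\to0$. By (10), this is the claim.

*b)* The variable $w(\eta t)x(t)-\sum_kw(\eta k)\varphi(t-k)y[k]$ is mapped by $U$ to $(f_\eta^\flat,-\Phi_t*W_\eta)$. The second component tends to $-\Phi_t$ boundedly and almost everywhere, hence in $L_2(N)$. For the first, (11) and a change of variable give

$$\|f_\eta^\flat-u_\eta\|_{L_2(S)}=\eta^{H}\|v_\eta^\flat\|_{L_2(S)}.$$

By (12) and Taylor's formula, $|v_\eta^\flat(\xi)|\le C\min(|\xi|^p,|\xi|^{p+1})$. This bound is in $L_2(S)$ because $p<H<p+1$. With (13), we get $f_\eta^\flat\to F_t$ in $L_2(S)$. The claim follows, since $U$ is an isometry and $w(\eta t)\to1$.

*c)* Let $K(\tau)=-\frac{C_H}2|\tau|^{2H}$. We use the classical Fourier transform of a power [14]: the distribution $\hat K$ coincides with $S$ away from the origin. It is thus a compactly supported distribution plus an integrable function. Consequently it acts on smooth functions that are bounded with all their derivatives, and $\langle\hat K,e^{j\omega\tau}\rangle=2\pi K(\tau)$. The homogeneity of $K$ gives $\langle\hat K,v(\cdot/\eta)\rangle=\eta^{-2H}\langle\hat K,v\rangle$.

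Apply $\hat K$ to $e^{-j\omega t}f_\eta$, first term by term using (10), and then using (11). Since $K(0)=0$, we obtain

$$\pi C_H\sum_k w(\eta k)\varphi(t-k)|t-k|^{2H}=\int Su_\eta e^{-j\omega t}\mathrm d\omega+\big\langle\hat K,\,e^{-j\eta t\xi}v_\eta(\xi)\big\rangle .$$

The last term tends to zero by (12). The integral tends to $\int SF_te^{-j\omega t}\mathrm d\omega$ by (13). ∎

## Appendix II: Proof of Theorem 1

Here $p=0$, so (8) reads $\mathcal E\{e(t)y[k]\}=-b_0(t)$ for all $k$. By (7), $\rho(t)=b_0(t)/b_0(0)$, where

$$b_0(0)=\int_{-\pi}^{\pi}\frac{NR}{R+N}\,\frac{\mathrm d\omega}{2\pi}>0$$

unless $N=0$. If $N=0$, then $b_0\equiv0$. In either case,

$$d=e(t)-\rho(t)e(0)$$

is uncorrelated with every $y[k]$. All variables are jointly Gaussian, so $d$ is independent of $Y$.

Since $e(0)=-\tilde x(0)$, we have $x(t)=\mu(t)+d$, where $\mu(t)$ is a function of $Y$. The conditional law of $x(t)$ is therefore Gaussian with mean $\mu(t)$ and variance $\mathcal E\{d^2\}$. As $e(0)$ is also a function of $Y$, it is orthogonal to $d$. Pythagoras' theorem and (8) give

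$$\sigma_0^2(t)=\mathcal E\{d^2\}+\rho(t)^2\sigma_0^2(0).$$

It remains to locate the degenerate cases. If $d=0$, then $F_t=\rho(t)F_0$ almost everywhere, so $e^{j\omega t}$ is $2\pi$-periodic and $t\in\mathbb Z$. Also $\Phi_t=\rho(t)\Phi_0$ almost everywhere on $\{N>0\}$, so $e^{j\omega t}=\rho(t)$ there. For nonzero noise this forces $t=0$. ∎

## Appendix III: Proof of Theorem 2

For any estimator in the class, (8) and (9) give

$$\mathcal E\{e(t)\hat x(t)\}=-\sum_k a_k(t)P_t(k)=-P_t(t). \tag{14}$$

The spline belongs to the class by Proposition 1. Since the right side of (14) is the same for all estimators, $e(t)$ is orthogonal to $\tilde x(t)-\hat x(t)$. Therefore

$$\mathcal E\{|x(t)-\hat x(t)|^2\}=\sigma_0^2(t)+\mathcal E\{|\tilde x(t)-\hat x(t)|^2\},$$

which proves optimality, uniqueness, and the error formula.

Suppose instead that the series converge only after integration against test functions $\psi$. The same computation gives $\mathcal E\{e(t)\langle\hat x,\psi\rangle\}=-\langle P_t,\psi\rangle$. Letting $\psi\to\delta(\cdot-t)$ recovers (14) wherever $\hat x(t)$ is defined as the mean-square limit of these local averages. ∎

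## Appendix IV: Proof of Theorem 3

Let $0\le r\le p$. Since $r<2H$, (1) can be differentiated $r$ times in $t$ term by term, and $|\partial_t^r\Phi_t|\le C$ uniformly. Differentiating (4) and isolating $m=0$ gives $S|\partial_t^rF_t|\le C(1+N)$ on $[-\pi,\pi]$. Thus $S|\partial_t^rF_t|^2$ is bounded by $C(1+N)$ on that interval, and by $C|\omega|^{2p}S$ outside it. These bounds are integrable and independent of $t$. By dominated convergence and Proposition 1b), $e$ is $p$ times differentiable in mean square. So is $\tilde x=x-e$, and $z_r=-e^{(r)}(0)$.

By (8) and Proposition 1a), $\mathcal E\{e(t)\tilde x(s)\}=-P_t(s)$. Differentiating at $s=0$ gives $\mathcal E\{e(t)\mathbf z\}=-\mathbf b(t)$. Differentiating this at $t=0$ identifies $\mathbf G$.

It now follows from (8) that every $e(t)$ is orthogonal to all the variables

$$y^\circ[k]=y[k]-\sum_{r=0}^p z_r\frac{k^r}{r!}.$$

The same is then true of $z_r=-e^{(r)}(0)$. Let $d=e(t)+\mathbf b(t)^{\mathsf T}\mathbf G^+\mathbf z$, which is $e(t)$ minus its projection onto the span of the $z_r$. It is orthogonal to $\mathbf z$ and to every $y^\circ[k]$, hence to every $y[k]$. It is therefore independent of $Y$. Finally,

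$$x(t)=\tilde x(t)-\mathbf b(t)^{\mathsf T}\mathbf G^+\mathbf z+d,\qquad \mathcal E\{d^2\}=\sigma_0^2(t)-\mathbf b(t)^{\mathsf T}\mathbf G^+\mathbf b(t),$$

where $\tilde x(t)$ and $\mathbf z$ are functions of $Y$. ∎
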